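\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\slack}{\mathrm{sl}}
\newcommand{\err}{\mathrm{err}}

\title{Small Forecasts for End-to-End Decision-Making:\\ Polylogarithmically Many Scenarios Suffice for Cross-Fulfillment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
End-to-end learning judges a forecast by the decision it induces. A point forecast is enough for loss-type objectives, but it can fail in inventory networks, and the available guarantees for scenario forecasts need a number of scenarios at least linear in the number $n$ of warehouses. We prove that $(\log n/\epsilon)^{O(1)}$ scenarios suffice. For every cross-fulfillment network and every demand distribution, there is a forecast of this size for which every optimal solution of the unmodified scenario linear program is $\epsilon$-optimal. The bound does not depend on the number of clients. We also show that order $\log n$ scenarios can be necessary at constant accuracy, and $n-1$ for exact optimality. The scenarios must in general be synthetic: at inverse polylogarithmic accuracy, sampling or selecting true demand realizations can require almost linearly many of them for the same guarantee. The upper bound is an existence theorem with a large exponent. Its proof moves the forecast toward its own overfitting solutions and uses an entropy bound to show that these solutions must run out.
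\end{abstract}

\section{Introduction}

Operational decisions are often made by passing a demand forecast to an optimization model. In end-to-end learning, the forecast is trained so that the resulting decision has low cost. Such a forecast need not resemble the true demand distribution, and so it may be much smaller. This matters because the downstream problem contains one copy of the second stage for each forecast scenario, and it is solved many times during training.

Consider the newsvendor problem as an example. Its optimal order is a quantile of demand \citep{arrow}, and forecasting this one number induces the optimal decision. \citet{cristian} extend this observation to one-stage and two-stage problems with loss-type objectives. Their two-stage application is the multi-warehouse cross-fulfillment newsvendor problem, in which stock is placed in warehouses and then shipped to clients once demand is known.

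A general fulfillment network, however, is not of loss type. Suppose a central warehouse can serve every client, and each client also has a local warehouse that serves it slightly more cheaply. No point forecast places stock at the center. Yet the center may be the only profitable location once demand is uncertain. This raises the question that we study: \emph{how many scenarios does an end-to-end forecast need?} To our knowledge, the best previous upper bounds for general networks are at least linear in the number $n$ of warehouses, and they already hold for random samples. They therefore leave open whether training the forecast can make it substantially smaller.

Our contributions are the following.
\begin{enumerate}[1)]
\item \textbf{Polylogarithmic Forecasts for Every Network:} Theorem~\ref{thm:main} shows that $(\log n/\epsilon)^{O(1)}$ scenarios give regret at most $\epsilon$ per unit of available inventory. There is no assumption on the network or on the demand distribution, and the guarantee holds for every optimal solution. For the cross-fulfillment newsvendor with bounded cost ratios, this gives a $(1+\epsilon)$-approximation of the total cost (Corollary~\ref{cor:cost}).
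\item \textbf{Lower Bounds for All Forecasts:} Theorem~\ref{thm:lower} shows that order $\epsilon^{-1}\log(2\epsilon n)$ scenarios can be necessary. The worst-case forecast size at any small fixed accuracy is therefore $(\log n)^{\Theta(1)}$, while exact optimality can require $n-1$ scenarios.
\item \textbf{Synthetic versus Sampled Scenarios:} Theorem~\ref{thm:sample} gives networks where, at inverse polylogarithmic accuracy, a forecast made of true demand realizations needs $n^{0.99}$ scenarios for the same guarantee. Polylogarithmically many synthetic scenarios suffice on these networks.
\end{enumerate}

Like the point-forecast propositions of \citet{cristian}, our upper bound describes what the best forecast can achieve. It does not assert that gradient training finds that forecast. The exponent from our proof exceeds one thousand, so the bound describes growth with $n$ and is not a practical choice of size.

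\subsection{Some Related Literature}

\noindent\textbf{Point forecasts.}
\citet{homem} show that one scenario suffices for two-stage linear programs with fixed recourse and costs, provided that the entire right-hand side may be altered. In our setting only demand is forecast, so their theorem does not apply. \citet{schutte} characterize the failure of point forecasts through scenario-wise dominance and propose forecasting several scenarios. \citet{erliu} give counterexamples, together with necessary and sufficient conditions for a point forecast to work in newsvendor networks.

\medskip\noindent\textbf{Learning scenarios.}
Small scenario sets are chosen for decision quality by \citet{bertsimas}, \citet{islip} and \citet{golsefidi}, among others. These methods take the number of scenarios as an input. We bound how large this input has to be.

\medskip\noindent\textbf{Sampling and selecting scenarios.}
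For placing $Q$ units in $n$ warehouses, \citet{epstein} bound the error of sample average approximation (SAA) with $K$ samples by $O(Q\sqrt{n\log n/K})$. For Lipschitz convex problems in dimension $n$, \citet{carmon} show that $\tilde O(n/\epsilon+1/\epsilon^2)$ samples suffice, and \citet{feldman} shows that linear dependence on $n$ is necessary. Selection by Carath\'eodory's theorem also gives bounds linear in the dimension \citep{hanneke}. Strongly convex regularization can avoid this dependence \citep{shalev}, but it changes the downstream problem. We keep that problem fixed and change only the forecast.

\medskip\noindent\textbf{Proof techniques.}
Our random reweighting follows the idea of stochastic localization \citep{eldan}, and our use of entropy follows correlation rounding \citep{raghavendra}. Lemma~\ref{lem:gap}(i) is a winner-gap estimate in the style of \citet{beier}. Lemma~\ref{lem:avg} is a form of the stability of bagging \citep[cf.][]{soloff}. Theorem~\ref{thm:sample} uses the link between locally decodable codes and failures of uniform convergence \citep{briet}, along with the classical encoding of a sum by paths \citep{furst}.

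\paragraph{Paper organization:} Section~\ref{sec:model} gives the model and the main theorem. Section~\ref{sec:framework} constructs the forecast and proves the theorem. Section~\ref{sec:lower} proves the two lower bounds.

\section{End-to-end learning framework with scenario forecasts}\label{sec:model}

A \emph{network} has $n$ warehouses and $m$ clients. A unit of stock at warehouse $i$ costs $c_i\ge0$, and shipping it to client $j$ earns $r_{ij}\in[0,1]$. For stock $w\in\R^n_+$ and demand $d\in\R^m_+$, the second-stage reward is
\[
R(w,d)=\max_{v\ge0}\Big\{\sum_{i,j}r_{ij}v_{ij}\ :\ \sum_jv_{ij}\le w_i,\ \ \sum_iv_{ij}\le d_j\Big\}.
\]
Under a demand distribution $D$, the expected profit is $\Pi_D(w)=\E_{d\sim D}R(w,d)-\ip cw$. The feasible region is $\mathcal P=\{w\ge0:\sum_iw_i\le Q\}$, and the \emph{regret} of $w$ is $\max_{\mathcal P}\Pi_D-\Pi_D(w)$.

\begin{definition}[Sufficient forecast]
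A \emph{$K$-scenario forecast} is a distribution $\hat D$ on $\R^m_+$ supported on at most $K$ points. It is \emph{$\epsilon$-sufficient} for $D$ if every maximizer of $\Pi_{\hat D}$ over $\mathcal P$ has regret at most $\epsilon Q$ under $D$.
\end{definition}

Throughout, we write $L=\log(2n+2)$.

\begin{theorem}[Small forecasts suffice]\label{thm:main}
There is an absolute constant $C$ such that, for every network, every $Q>0$, every $D$ and every $\epsilon\in(0,1/2]$, some forecast with at most $(L/\epsilon)^C$ scenarios is $\epsilon$-sufficient for $D$. Allowing repetitions, its scenarios can be taken equally likely.
\end{theorem}

The proof is in Section~\ref{sec:framework}. We first record a reduction that removes any dependence on $m$.

\begin{lemma}\label{lem:sparse}
For every $D$ and $w^*\ge0$ there is a finitely supported $D'$ with $\Pi_{D'}\le\Pi_D$ everywhere and $\Pi_{D'}(w^*)=\Pi_D(w^*)$. Each atom of $D'$ has at most $n$ nonzero entries and total demand at most $\norm{w^*}_1$.
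\end{lemma}
\begin{proof}
Draw $d\sim D$ and let $v$ be an optimal plan for $(w^*,d)$. Each warehouse with $w_i^*>0$ picks client $j$ with probability $v_{ij}/w^*_i$, and otherwise picks no client. Let $d'_j$ be the total stock of the warehouses that pick $j$, and let $D'$ be the law of $d'$. We have $\E[d'\mid d]\le d$, and $R(w,\cdot)$ is concave and nondecreasing, so $\Pi_{D'}\le\Pi_D$. Shipping each warehouse's stock to its pick shows that $\E[R(w^*,d')\mid d]\ge R(w^*,d)$.
\end{proof}

\paragraph{The cross-fulfillment newsvendor.} In the cost form of the problem there is no bound $Q$. Each unit costs $c_0>0$, and there are nonnegative shipping costs $c_{ij}$, backorder costs $b_j$ and holding costs $h_i$. The total cost is
\[
Z(w,d)=c_0\sum_iw_i+\min_v\Big\{\sum_{i,j}c_{ij}v_{ij}+\sum_jb_j\Big(d_j-\sum_iv_{ij}\Big)+\sum_ih_i\Big(w_i-\sum_jv_{ij}\Big)\Big\},
\]
where $v$ ranges over the same plans as in $R$. Let $\kappa=1+(\max_jb_j+\max_ih_i)/c_0$.

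\begin{corollary}[Relative cost]\label{cor:cost}
For every $D$ with finite mean and every $\epsilon\in(0,1/2]$, there is a forecast $\hat D$ with at most $(3\kappa^2L/\epsilon)^C$ scenarios such that every minimizer $\hat w\ge0$ of $\E_{\hat D}Z(w,d)$ satisfies
\[
\E_DZ(\hat w,d)\le(1+\epsilon)\min_{w\ge0}\E_DZ(w,d).
\]
\end{corollary}
\begin{proof}
Scale all costs so that $c_0=1/\kappa$. With $r_{ij}=(b_j+h_i-c_{ij})^+\le1$ and $c_i=c_0+h_i$, we have $\E_DZ(w,d)=\E_D\ip bd-\Pi_D(w)$. Let $w^*$ be optimal and put $W=\norm{w^*}_1$. The optimal cost is at least $W/\kappa$. If $W=0$, forecast zero demand.

Otherwise take $D'$ from Lemma~\ref{lem:sparse}, and apply Theorem~\ref{thm:main} to $D'$ with $Q=3\kappa W$ and accuracy $\epsilon/(3\kappa^2)$. Every maximizer $\hat w$ of $\Pi_{\hat D}$ over $\mathcal P$ satisfies
\[
\Pi_D(\hat w)\ge\Pi_{D'}(\hat w)\ge\Pi_D(w^*)-\epsilon W/\kappa\ge-W.
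\]
This gives the cost bound. The reward under $D'$ is at most $W$, so it also gives $\norm{\hat w}_1\le2\kappa W<Q$. By concavity, the maximizers over $\mathcal P$ are then exactly the maximizers over $\R^n_+$.
\end{proof}

\paragraph{Features.} Theorem~\ref{thm:main} also yields a forecasting function when demand depends on observed features. The functions $w\mapsto\E_DR(w,d)$ vanish at $0$ and are $1$-Lipschitz in $\ell_1$, so finitely many of them form an $\epsilon Q/3$-net in the uniform norm on $\mathcal P$. Fix an $\epsilon/3$-sufficient forecast for each member. Map each feature vector to the forecast of the first member that approximates its conditional distribution in this norm. This map is measurable and has conditional regret at most $\epsilon Q$.

\section{Surrogate Scenario Framework}\label{sec:framework}

The idea of the construction is as follows. Draw a random price for each client, and let each warehouse choose its most profitable client. Given a target stock vector, we form the demand scenario that exactly absorbs these shipments. Any optimal solution for a forecast made of such scenarios nearly reproduces the target's shipments at the sampled prices. It may still overfit and ship very differently at fresh prices.

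We then move the target a small step toward the overfitting solution, and keep the old prices in all later forecasts. The final target therefore carries information about every step. A distribution on warehouses has entropy at most $L$, so a typical step carries very little information. We show that such a step cannot come from a solution that overfits. A second, random step keeps the target near-optimal along the way.

By homogeneity we take $Q=1$. We add a warehouse with zero cost and zero rewards to hold unused inventory, so that $\mathcal P$ becomes the probability simplex $\Delta$ in $\R^N$, where $N=n+1$ and $L=\log(2N)$. We also add an idle option $j=0$ with $r_{i0}=0$. By Lemma~\ref{lem:sparse}, applied to an optimal $w^*$, we may assume that $D$ has finite support and that each atom has at most $n$ \emph{active} clients, meaning clients with $d_j>0$.

We write $x(B)=\sum_{i\in B}x_i$ and set $0/0=0$. The symbol $\lesssim$ hides an absolute constant. It suffices to achieve regret $\lesssim\epsilon$.

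\subsection{Random prices}

Put $k=2\lceil L\rceil$, $G=20k/\epsilon$ and $\theta=\epsilon/G$. Base prices $\bar z_j(d)\in[0,1]$ for the active clients will be fixed in Lemma~\ref{lem:anchor}. A \emph{draw} $\omega=(d,V,I,\xi)$ consists of the following independent variables: a demand $d\sim D$, variables $V_j$ with the gamma density $f(s)=k^ks^{k-1}e^{-ks}/(k-1)!$ of mean one, a uniform $I\in\{0,1\}$, and uniform signs $\xi_j$. The price of an active client is
\[
z_j=\bar z_j(d)+\epsilon(1+V_j)-\theta I\xi_j\ \ge\ \bar z_j(d)+\epsilon/2.
\]
Inactive clients have price $2$, and $z_0=0$. Each draw determines the following objects.
\begin{itemize}
\item The \emph{value} of warehouse $i$ is $y_i=\max_{j\ge0}(r_{ij}-z_j)\in[0,1]$. Its \emph{gap} $g_i$ is the difference between the two largest terms. The best option is almost surely unique.
\item The \emph{block} $B_j$, for $j\ge0$, is the set of warehouses whose best option is $j$.
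\item The \emph{core} $A_j$, for $j\ge1$, is the set of warehouses whose unique best option is $j$ after we set $I=0$ and raise $z_j$ by $2\theta$. Thus $A_j\subseteq B_j$, and the cores do not depend on $(I,\xi)$.
\end{itemize}
For $x\in\R^N$ and a list $S$ of draws, define the seminorms
\[
\norm x_\omega=\sum_{j\ge0}|x(B_j)|,\qquad \norm x_S=\frac1{|S|}\sum_{\omega\in S}\norm x_\omega,\qquad \norm x=\E_\omega\norm x_\omega .
\]

\begin{lemma}\label{lem:gap}
For every warehouse $i$, every $\alpha>0$ and every $x\in\R^N$:
\begin{enumerate}[(i)]
\item $\Pp(g_i\le\alpha\mid d,I,\xi)\le G\alpha$;
\item $\Pp(i\in B_j\setminus A_j\text{ for some }j\ge1)\le2\epsilon$;
\item $\E\sum_{j\ge1}|x(A_j)|\le4\norm x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We may assume $\alpha<1$, so that inactive clients play no role. Given all other variables, $j$ is the best active client exactly when $V_j$ is below some threshold $\tau_j$. If also $g_i\le\alpha$, then $j$ is within $\alpha$ of either the second-best active client or the idle option. This confines $V_j$ to a subset of $(0,\tau_j)$ of length at most $3\alpha/\epsilon$. Since $f(0)=0$ and $f'(s)\le kf(s)/s$, the density on $(0,\tau_j)$ is at most $k\int_0^{\tau_j}f(s)s^{-1}ds$. Summing over $j$ bounds the probability by $(3k\alpha/\epsilon)\,\E\max_jV_j^{-1}$, with the maximum over active clients. Finally,
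\[
\E V_j^{-k/2}=\frac{k^{k/2}(k/2-1)!}{(k-1)!}\le2^{k/2},\qquad\text{so}\qquad \E\max_jV_j^{-1}\le(N2^{k/2})^{2/k}\le2e .
\]

(ii) On this event, the gap computed with $I=0$ is at most $2\theta$. Apply (i).

(iii) The core $A_j$ is the block $B_j$ computed with $I=0$ and with $V_j$ increased by $2\theta/\epsilon$. This shift multiplies the density of $V_j$ by at most $e^{2k\theta/\epsilon}\le2$. Hence $\E|x(A_j)|\le2\E[|x(B_j)|\mid I=0]\le4\E|x(B_j)|$.
\end{proof}

Next we choose the base prices so that the seminorm controls regret.

\begin{lemma}\label{lem:anchor}
There are base prices, a point $a\in\Delta$ and a vector $u\le0$ such that $\ip ua=0$, the vector $u-(\E y-c)$ has equal entries, and every $w\in\Delta$ has regret at most
\[
2\epsilon+2\norm{w-a}-\ip uw .
\]
\end{lemma}
\begin{proof}
The function $\mathcal L(\bar z,w)=\E\ip{\bar z(d)}d+\ip{\E y-c}w$ is continuous, convex in $\bar z$ and linear in $w$. It therefore has a saddle point $(\bar z,a)$ on the product of the unit cube and $\Delta$. Let $u$ be $\E y-c$ with its largest entry subtracted from all entries. Then $u\le0$ and $\ip ua=0$.

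Ties have probability zero, so the derivative of $\mathcal L(\cdot,a)$ in $\bar z_j(d)$ is $\Pp(d)(d_j-\E[a(B_j)\mid d])$. If $\bar z_j(d)=1$, then $B_j$ is empty. The optimality conditions thus give
\begin{equation}\label{eq:load}
\E[a(B_j)\mid d]\le d_j,\quad\text{with equality whenever }\bar z_j(d)>0 .
\end{equation}
For active $j$ we have $r_{ij}\le\E[y_i\mid d]+\bar z_j(d)+2\epsilon$. Summing this over a shipping plan gives $\max_\Delta\Pi_D\le\mathcal L(\bar z,a)+2\epsilon$.

Now take any $w$, and on observing $d$ ship $w_i\Pp(i\in B_j\mid d)$ from $i$ to $j$. For $i\in B_j$ we have $r_{ij}\ge y_i+\bar z_j(d)$. By \eqref{eq:load}, this plan earns at least $\ip{\E[y\mid d]}w+\ip{\bar z(d)}d-\E[\norm{w-a}_\omega\mid d]$, and it exceeds demand by at most $\E[\norm{w-a}_\omega\mid d]$ in total. Removing the excess gives
\[
\Pi_D(w)\ge\mathcal L(\bar z,w)-2\norm{w-a}=\mathcal L(\bar z,a)+\ip uw-2\norm{w-a}.\qedhere
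\]
\end{proof}

For a target $a'\in\Delta$ and a draw $\omega$, the \emph{surrogate scenario} $\hat d=\hat d(\omega,a')$ has entries $\hat d_j=a'(B_j)$ for $j\ge1$. The \emph{slack} of $w\in\Delta$ in this scenario is
\[
\slack(w)=\ip y{w-a'}-\big(R(w,\hat d)-R(a',\hat d)\big).
\]

\begin{lemma}\label{lem:slack}
We have $\slack(w)\ge0$. For $0<\alpha\le\epsilon/2$,
\[
\norm{w-a'}_\omega\le2w(\{i:g_i\le\alpha\})+2\,\slack(w)/\alpha .
\]
\end{lemma}
\begin{proof}
Let $v$ be a feasible plan for $(w,\hat d)$, with leftover stock $v_{i0}$. Its reward equals $\ip yw+\ip z{\hat d}-s_1-s_2$, where
\[
s_1=\sum_i\sum_{j\ge0}v_{ij}(y_i-r_{ij}+z_j)\ge0,\qquad s_2=\sum_{j\ge1}z_j\Big(\hat d_j-\sum_iv_{ij}\Big)\ge0 .
\]
For $w=a'$, sending all stock to its best option makes both terms zero. Hence $\slack(w)=s_1+s_2$ for an optimal $v$. In that plan, at most $w(\{i:g_i\le\alpha\})+s_1/\alpha$ units are not sent to their best option, and at most $s_2/\alpha$ units of demand are unmet. In $\ell_1$, the load vector $(\sum_iv_{ij})_{j\ge0}$ is within twice the first amount of $(w(B_j))_{j\ge0}$, and within twice the second amount of $(a'(B_j))_{j\ge0}$.
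\end{proof}

\subsection{Constructing the forecast}

We fix the following parameters in order:
\begin{gather*}
\sigma=\frac{\epsilon^3\theta}{\sqrt L},\qquad \Lambda=\frac L{\sigma^2},\qquad \delta=\frac{\epsilon^8}{\Lambda^3},\qquad T=\Big\lceil\frac{\sigma^2\Lambda^2}{\delta^2}\Big\rceil,\qquad \lambda=\frac\sigma{\sqrt T},\\
\eta=T^{-2},\qquad p=\frac1{\lceil GT^2/\eta^2\rceil},\qquad M=\lceil2LT^2/p^2\rceil,\qquad \zeta=\sqrt{2L/M}.
\end{gather*}
Here $T$ is the number of rounds, $\lambda$ is the step size and $M$ is the batch size. All parameters and their inverses are at most $(L/\epsilon)^{O(1)}$. We will use
\begin{equation}\label{eq:par}
T\eta\le L/T=\Lambda\lambda^2\le\lambda\delta,\qquad pT^2\le\eta^2/G,\qquad \zeta\le p/T\le\eta .
\end{equation}
Let $\F_t$ be generated by all draws made before round $t$. Products of vectors are taken entrywise.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
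\textbf{Forecast construction.} Set $a_1=a$. For $t=1,\dots,T$:
\begin{enumerate}
\item Sample a batch $S_t$ of $M$ new independent draws. The forecast $\hat D_t$ gives weight $p$ to $\hat d(\omega_s,a_t)$ for each $s<t$. It spreads the remaining weight evenly over the $tM$ scenarios $\hat d(\omega,a_t)$ with $\omega$ in $S_1,\dots,S_t$.
\item Among the maximizers of $\Pi_{\hat D_t}$ over $\Delta$, let $w_t$ have the largest regret under $D$. Put $\mu_t=\E[w_t\mid\F_t]$.
\item Sample one more independent draw $\omega_t$, called the \emph{probe}. With $\psi_t$ defined below and $\bar\psi_t=\ip{\mu_t}{\psi_t}$, set
\[
a_{t+1}=\mu_t+\lambda(w_t-\mu_t)+\frac\lambda4\,\mu_t(\psi_t-\bar\psi_t).
\]
\end{enumerate}
\end{minipage}}
\end{center}

To define $\psi_t$, let $B_\omega(i)$ be the block of $\omega$ containing $i$. For a fixed set $A$, put
\[
q_t(A,i)=\E_\omega\,\frac{\mu_t(A\cap B_\omega(i))}{\mu_t(B_\omega(i))}.
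\]
This measures how well a fresh block predicts membership in $A$. If $i$ lies in a core $A_j$ of a draw $\omega$, let $\gamma_t(i,\omega)=1/(q_t(A_j,i)+\lambda)$. If $i$ lies in no core, let $\gamma_t(i,\omega)=0$. Using the cores and signs of the probe, set $\psi_t(i)=\xi_j\gamma_t(i,\omega_t)$ for $i\in A_j$, and $\psi_t(i)=0$ outside the cores. Finally, put
\[
\chi_t=\E_\omega\ip{\mu_t}{\gamma_t(\cdot,\omega)} .
\]
We call the last term of the update the \emph{tilt}. It has mean zero over the signs. Since $|\psi_t|\le1/\lambda$ and $\lambda\le1/2$, we have
\begin{equation}\label{eq:mean}
a_{t+1}\in\Delta,\qquad \E[a_{t+1}\mid\F_t,S_t]=\mu_t+\lambda(w_t-\mu_t),\qquad \E[a_{t+1}\mid\F_t]=\mu_t .
\end{equation}
The vectors $a_t$, $w_t$ and $\mu_t$ depend on the draws only through their blocks, cores and signs. They take finitely many values, so the choice in step 2 raises no measurability issue.

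\subsection{Analytical properties}

We use two standard estimates. First, take at most $N$ averages, each of $M'$ independent variables in $[-1,1]$. By Hoeffding's maximal inequality, the expected maximum deviation from their means is at most $\sqrt{2L/M'}$. Second, take $M$ independent centered symmetric matrices of order at most $N$ and operator norm at most one. By the matrix Bernstein inequality \citep[Theorem 6.1.1]{tropp}, the expected norm of their average is at most $\sqrt{2L/M}+L/(3M)\le2\zeta$.

We begin by bounding the effect of the tilt on a fresh draw.

\begin{lemma}\label{lem:tilt}
Let $\omega$ be a draw independent of the construction, and let $C_j\subseteq B_j$ be sets determined by $\omega$. Then
\[
\E\Big[\sum_j\frac{\big((\mu_t\psi_t)(C_j)\big)^2}{\mu_t(B_j)}\Bigm|\F_t\Big]\le\chi_t,\qquad \E[\bar\psi_t^2\mid\F_t]\le\chi_t .
\]
\end{lemma}
\begin{proof}
Let $A$ range over the cores of the probe, and write $\gamma_i=\gamma_t(i,\omega_t)$. Averaging the $j$th numerator over the signs gives
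\[
\sum_A\Big(\sum_{i\in A\cap C_j}\mu_t(i)\gamma_i\Big)^2\le\sum_A\mu_t(A\cap B_j)\sum_{i\in A\cap B_j}\mu_t(i)\gamma_i^2 .
\]
Divide by $\mu_t(B_j)$, sum over $j$ and average over $\omega$. The result is at most $\sum_A\sum_{i\in A}\mu_t(i)\gamma_i^2q_t(A,i)\le\ip{\mu_t}\gamma$, whose mean is $\chi_t$. The second bound follows from the first with $C_j=B_j$, by Cauchy--Schwarz.
\end{proof}

The probes cannot keep increasing a linear objective on the simplex. This bounds $\chi_t$, and it forces $w_t$ to fit all batches drawn so far.

\begin{lemma}\label{lem:pot}
The following bounds hold for $1\le s\le t\le T$:
\[
\text{(a) }\ \lambda^2\sum_{t'=1}^T\E\chi_{t'}\lesssim\epsilon^3,\qquad
\text{(b) }\ -\E\ip u{w_t}\lesssim\eta,\qquad
\text{(c) }\ \E\norm{w_t-a_t}_{S_s}\lesssim\eta .
\]
\end{lemma}
\begin{proof}
Define $u_t=u+p\sum_{s<t}(y(\omega_s)-\E y)$ and $\Phi_t=\E\ip{u_t}{a_t}$. Then $\Phi_1=0$. Since $u\le0$, Hoeffding's inequality gives $\Phi_{T+1}\le p\sqrt{2TL}$.

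Let $\hat y$ be the average of $y$, and $\slack_t$ the average slack of $w_t$, under the weights of $\hat D_t$. The inequality $\Pi_{\hat D_t}(w_t)\ge\Pi_{\hat D_t}(a_t)$ reads $\slack_t\le\ip{\hat y-c}{w_t-a_t}$. Up to a vector with equal entries, $\hat y-c-u_t$ is the sampling error of the batches, whose expected maximum norm is at most $\zeta$. Hence
\begin{equation}\label{eq:opt}
0\le\E\,\slack_t\le\E\ip{u_t}{w_t}-\Phi_t+2\zeta .
\end{equation}

Now let $y^\circ$ be the value vector of the probe $\omega_t$ with $I$ set to zero. It does not depend on the signs. We have $|y_i(\omega_t)-y_i^\circ|\le\theta I$ for all $i$, and $y_i(\omega_t)-y_i^\circ=\theta I\xi_j$ for $i\in A_j$. Conditionally on $\F_t$, Lemma~\ref{lem:tilt} therefore gives
\[
\E\ip{y(\omega_t)-\E y}{a_{t+1}}=\frac\lambda4\,\E\ip{y(\omega_t)-y^\circ}{\mu_t(\psi_t-\bar\psi_t)}
\ge\frac{\lambda\theta}8(\chi_t-\sqrt{\chi_t})\ge\frac{\lambda\theta}{16}(\chi_t-1).
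\]
By \eqref{eq:mean}, $\E\ip{u_t}{a_{t+1}}=\E\ip{u_t}{w_t}$. Combining these facts with \eqref{eq:opt},
\begin{equation}\label{eq:inc}
\Phi_{t+1}-\Phi_t\ge\E\,\slack_t+\frac{p\lambda\theta}{16}(\E\chi_t-1)-2\zeta .
\end{equation}
Summing over $t$ yields
\[
\sum_t\E\,\slack_t+p\lambda\theta\sum_t\E\chi_t\lesssim p\sqrt{TL}+p\lambda\theta T .
\]
Thus $\lambda^2\sum_t\E\chi_t\lesssim\sigma\sqrt L/\theta+\sigma^2\lesssim\epsilon^3$, which is (a). Also $\E\,\slack_t\lesssim pT$.

Inequality \eqref{eq:inc} implies $-\Phi_t\lesssim pT$. Since $\norm{u_t-u}_\infty\le pT$, inequality \eqref{eq:opt} then gives $-\E\ip u{w_t}\lesssim pT\le\eta$, which is (b).

For (c), apply Lemma~\ref{lem:slack} with $\alpha=\eta/G$ and average over $S_s$. This batch has weight at least $1/(2T)$, so its average slack is at most $2T\,\slack_t$. By Lemma~\ref{lem:gap}(i) and Hoeffding's inequality, the expected maximum over $i$ of the fraction of draws in $S_s$ with $g_i\le\alpha$ is at most $G\alpha+\zeta$. Therefore $\E\norm{w_t-a_t}_{S_s}\lesssim G\alpha+\zeta+pT^2/\alpha\lesssim\eta$.
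\end{proof}

Although $w_t$ may overfit, its conditional mean cannot.

\begin{lemma}\label{lem:avg}
For every $t\le T$, we have $\E\norm{\mu_t-a_t}\lesssim\eta$ and $\E\norm{w_t-\mu_t}_{S_t}\lesssim\eta$.
\end{lemma}
\begin{proof}
Condition on $\F_t$. Let $x_\omega(i)$ be the sign of $(\mu_t-a_t)(B_\omega(i))$. Let $\bar x$ be the mean of $x_\omega$, and let $\hat x$ be its average over $S_t$. Then
\[
\norm{\mu_t-a_t}=\E\ip{\bar x}{w_t-a_t}\le\E\ip{\hat x}{w_t-a_t}+2\zeta\le\E\norm{w_t-a_t}_{S_t}+2\zeta .
\]
Lemma~\ref{lem:pot}(c) gives the first bound. Since $S_t$ is independent of $\F_t$, we have $\E\norm{\mu_t-a_t}_{S_t}=\E\norm{\mu_t-a_t}$. The triangle inequality gives the second bound.
\end{proof}

Next we show that the target stays close to $a$. The total step length $T\lambda$ is large, so this requires cancellation between the steps.

\begin{prop}[The target stays accurate]\label{prop:drift}
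For every $t\le T$, we have $\E\norm{\mu_t-a}\lesssim\epsilon$.
\end{prop}
\begin{proof}
Let $\omega$ be a draw independent of the construction, with blocks $B_j$ and cores $A_j$. In this proof, sums over $j$ range over $j\ge1$.

\emph{Step 1: the stock in a core.} Put $X_{sj}=\sum_{i\in A_j}w_s(i)\gamma_s(i,\omega)$, so that $\E\sum_jX_{sj}=\E\chi_s$. Define $\hat q_s$ like $q_s$, with the expectation replaced by the average over $S_s$. Writing $B'$ for the blocks of $\omega'$, we have
\[
\sum_{i\in A_j}w_s(i)\hat q_s(A_j,i)\le\frac1M\sum_{\omega'\in S_s}\sum_{B'}w_s(B')\frac{\mu_s(A_j\cap B')}{\mu_s(B')} .
\]
If $w_s$ is replaced by $\mu_s$, the right side becomes $\mu_s(A_j)$. The errors from this replacement sum over $j$ to at most $\norm{w_s-\mu_s}_{S_s}$. Each $i$ lies in at most one core, so replacing $\hat q_s$ by $q_s$ costs at most $\zeta$ in total, in expectation. By Lemma~\ref{lem:avg}, there are $\err_{sj}\ge0$ with
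\[
\sum_{i\in A_j}w_s(i)q_s(A_j,i)\le\mu_s(B_j)+\err_{sj},\qquad \E\sum_j\err_{sj}\lesssim\eta .
\]
Cauchy--Schwarz now gives $w_s(A_j)^2\le X_{sj}\big(\mu_s(B_j)+\err_{sj}+\lambda w_s(A_j)\big)$. Solving this inequality and using $\sqrt{X\,\err}\le\lambda X+\err/\lambda$, we can write $w_s(A_j)=Y_{sj}+Y'_{sj}$ with
\[
0\le Y_{sj}\le\sqrt{X_{sj}\mu_s(B_j)},\qquad 0\le Y'_{sj}\le2\lambda X_{sj}+\err_{sj}/\lambda .
\]

\emph{Step 2: the increments.} Write $(a_{s+1}-\mu_s)(A_j)=H_{sj}+H'_{sj}$, where
\[
H_{sj}=\lambda\big(Y_{sj}-\E[Y_{sj}\mid\F_s,\omega]\big)+\frac\lambda4\big(\mu_s(\psi_s-\bar\psi_s)\big)(A_j),\qquad
H'_{sj}=\lambda\big(Y'_{sj}-\E[Y'_{sj}\mid\F_s,\omega]\big).
\]
Both terms have mean zero given $(\F_s,\omega)$. Step 1, Lemma~\ref{lem:tilt} and Lemma~\ref{lem:pot}(a) give
\begin{equation}\label{eq:H}
\E\sum_{s,j}\frac{H_{sj}^2}{\mu_s(B_j)}\lesssim\lambda^2\sum_s\E\chi_s\lesssim\epsilon^3,\qquad
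\E\sum_{s,j}|H'_{sj}|\lesssim\epsilon^3+T\eta\lesssim\epsilon .
\end{equation}
The moves from $a_s$ to $\mu_s$ are measured by $\Gamma_j=\sum_s\big(|(\mu_s-a_s)(A_j)|+|(\mu_s-a_s)(B_j)|\big)$. By Lemmas~\ref{lem:gap}(iii) and~\ref{lem:avg}, $\E\sum_j\Gamma_j\lesssim T\eta\le\epsilon$.

\emph{Step 3: stopping.} Condition on $\omega$ and fix $j$. By \eqref{eq:mean}, the process $\mu_t(B_j)-\sum_{s\le t}(\mu_s-a_s)(B_j)$ is a martingale starting at $a(B_j)$. Hence
\begin{equation}\label{eq:stop}
|\E\mu_{\tau'}(B_j)-a(B_j)|\le\E\Gamma_j\quad\text{for every stopping time }\tau'\le T .
\end{equation}
Let $\tau$ be the first $s$ with $\mu_s(B_j)>a(B_j)/\epsilon$. Applying \eqref{eq:stop} to $\min(\tau,t)$ gives $a(B_j)\Pp(\tau\le t)\le\epsilon(a(B_j)+\E\Gamma_j)$. On the event $\tau>t$,
\[
(a-\mu_t)(B_j)\le a(B_j\setminus A_j)+\Gamma_j+\sum_s|H'_{sj}|+\Big|\sum_{s<\min(\tau,t)}H_{sj}\Big| .
\]
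The terms of the last sum are orthogonal, and $\mu_s(B_j)\le a(B_j)/\epsilon$ for $s<\tau$. Consequently,
\[
\E\big((a-\mu_t)(B_j)\big)^+\le a(B_j\setminus A_j)+\epsilon a(B_j)+2\E\Gamma_j+\E\sum_s|H'_{sj}|
+\Big(\frac{a(B_j)}\epsilon\,\E\sum_s\frac{H_{sj}^2}{\mu_s(B_j)}\Big)^{1/2}.
\]
Sum over $j$ and average over $\omega$. By Lemma~\ref{lem:gap}(ii), \eqref{eq:H} and Cauchy--Schwarz, the total is $\lesssim\epsilon$. The identity $|x|=2x^+-x$ and \eqref{eq:stop} give the same bound for absolute values. The idle block at most doubles the sum, because $\mu_t-a$ has total mass zero.
\end{proof}

It remains to show that $w_t$ is close to its conditional mean. The proof uses two facts together: a typical step carries little information, and $w_t$ cannot give a block negative stock.

\begin{prop}[Overfitting solutions run out]\label{prop:rigid}
We have $\frac1T\sum_{t=1}^T\E\norm{w_t-\mu_t}\lesssim\epsilon$.
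\end{prop}
\begin{proof}
\emph{Step 1: the final target remembers each step.} Let $\nu_t=\E[a_{T+1}\mid\F_t]$ and $\nu'_t=\E[a_{T+1}\mid\F_t,S_t]$. By \eqref{eq:mean},
\[
\nu_t=\mu_t+\beta_t,\qquad \nu_t'=\mu_t+\lambda(w_t-\mu_t)+\beta_t',
\]
where $\beta_t$ and $\beta'_t$ are the corresponding conditional expectations of $\sum_{s>t}(\mu_s-a_s)$. Lemma~\ref{lem:avg} bounds $\E\norm{\beta_t'}$ and $\E\norm{\beta_t}=\E\norm{\beta_t}_{S_t}$ by $O(T\eta)$. For $s>t$, the batch $S_t$ is $\F_s$-measurable. Jensen's inequality and Lemma~\ref{lem:pot}(c) therefore give $\E\norm{\beta'_t}_{S_t}\lesssim T\eta$ as well.

Put $x_t=\nu_t'-\nu_t$. Since $T\eta\le\lambda\delta$, these bounds and Lemma~\ref{lem:avg} yield
\begin{equation}\label{eq:doob}
\E\norm{x_t}_{S_t}\lesssim\lambda\delta,\qquad \E\norm{x_t-\lambda(w_t-\mu_t)}\lesssim\lambda\delta,\qquad \E\norm{x_t-\lambda(w_t-\nu_t)}\lesssim\lambda\delta .
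\end{equation}

\emph{Step 2: entropy.} The sequence $\nu_1,\nu_1',\nu_2,\nu_2',\dots$ is a martingale in $\Delta$. The expected relative entropy of each term with respect to the previous one equals the expected decrease in Shannon entropy. Hence $\sum_t\E\,\mathrm{KL}(\nu'_t\,\|\,\nu_t)\le\log N\le L$.

Almost surely $\nu'_t$ vanishes wherever $\nu_t$ does, so we may write $x_t=\nu_tf$ with $f\ge-1$. Let $\E^*$ denote expectation over a uniform $t$, the construction, a warehouse $i\sim\nu_t$ and an independent draw $\omega$. The inequality $(1+f)\log(1+f)-f\ge\frac13\min(f^2,|f|)$ gives $\E^*\min(f^2,|f|)\le3L/T=3\Lambda\lambda^2$. The truncation $\varphi=\min(f,1)/\lambda$ thus satisfies
\begin{equation}\label{eq:phi}
|\varphi|\le1/\lambda,\qquad \E^*\varphi^2\le3\Lambda,\qquad \E^*|f/\lambda-\varphi|\le3\Lambda\lambda\le3\delta .
\end{equation}

\emph{Step 3: block averages.} Let $P_\omega$ be the orthogonal projection in $L^2(\nu_t)$ that averages a function over each block of $\omega$. Let $P=\E_\omega P_\omega$, and let $\hat P$ be the average of $P_\omega$ over $S_t$. Note that $\ip{\nu_t}{|P_\omega f|}=\norm{x_t}_\omega$. Put $F=P_\omega\varphi$, so that $\E^*F^2\le3\Lambda$. By \eqref{eq:phi} and the second bound in \eqref{eq:doob}, it suffices to prove $\E^*|F|\lesssim\epsilon$.

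The first bound in \eqref{eq:doob}, with \eqref{eq:phi}, gives $\E^*|\hat P\varphi|\lesssim\delta$. Since $\nu_t$ is $\F_t$-measurable, the matrix Bernstein inequality applies to $\hat P-P$. It gives $\E^*|(\hat P-P)\varphi|\le2\zeta/\lambda\le2\delta$, even though $\varphi$ depends on $S_t$. Also, on a block $B$ with $\nu_t(B)>0$,
\[
\nu_t(B)\big(P_\omega f/\lambda+1\big)=w_t(B)+\big(x_t-\lambda(w_t-\nu_t)\big)(B)/\lambda ,
\]
and $w_t(B)\ge0$. Using the third bound in \eqref{eq:doob}, we arrive at
\begin{equation}\label{eq:two}
\E^*|P\varphi|\lesssim\delta,\qquad \E^*(F+1)^-\lesssim\delta .
\end{equation}

\emph{Step 4: clipping.} Let $\rho=\Lambda^2/\epsilon^4$, and let $\tilde F$ be $F$ clipped to $[-1,\rho]$. Its average $\bar F=\E_\omega\tilde F$ also lies in $[-1,\rho]$, and
\[
P\varphi-\E_\omega F^2/\rho\ \le\ \bar F\ \le\ P\varphi+\E_\omega(F+1)^- .
\]
By \eqref{eq:two},
\[
\E^*\bar F^2\le\rho\,\E^*\bar F^++\E^*\bar F^-\lesssim\rho\delta+\Lambda/\rho=2\epsilon^4/\Lambda .
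\]
The function $\tilde F$ is constant on the blocks of $\omega$, and $\tilde F^2\le\tilde FF$. Therefore
\[
\E^*\tilde F^2\le\E^*\tilde FF=\E^*\tilde F\varphi=\E^*\bar F\varphi\le\big(3\Lambda\,\E^*\bar F^2\big)^{1/2}\lesssim\epsilon^2 .
\]
Finally, $\E^*|F|\le\E^*|\tilde F|+\E^*(F+1)^-+\E^*F^2/\rho\lesssim\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:anchor}, the regret of $w_t$ is at most
\[
2\epsilon+2\norm{w_t-\mu_t}+2\norm{\mu_t-a}-\ip u{w_t}.
\]
By Propositions~\ref{prop:drift} and~\ref{prop:rigid} and Lemma~\ref{lem:pot}(b), its expectation averaged over $t$ is $\lesssim\epsilon$. Fix a round and an outcome where the regret is at most this average. Since $w_t$ is the worst maximizer, every maximizer for $\hat D_t$ has regret $\lesssim\epsilon$.

All weights of $\hat D_t$ are integer multiples of $p/(tM)$. Thus $\hat D_t$ is uniform on a list of at most $TM/p\le(L/\epsilon)^{O(1)}$ scenarios. Dividing $\epsilon$ by an absolute constant completes the proof.
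\end{proof}

\section{Lower Bounds on Forecast Size}\label{sec:lower}

We now show that Theorem~\ref{thm:main} needs both its dependence on $n$ and its use of synthetic scenarios. The auxiliary notation of Section~\ref{sec:framework} is no longer in force.

\subsection{Arbitrary forecasts}

\begin{theorem}[Necessary size]\label{thm:lower}
For all integers $g,\ell\ge1$ there are a network with $n=1+g\binom{2\ell-1}\ell$ warehouses and a distribution $D$ with the following property. The optimal profit is at least $Q/(4g)$, but every optimal solution for every forecast with fewer than $g\ell$ scenarios has nonpositive profit under $D$.
\end{theorem}
\begin{proof}
There are $g$ groups of $2\ell-1$ clients. One uniformly random client has demand $Q$, and the others have none. A hub earns $1-1/(4g)$ at every client. For each set of $\ell$ clients within one group, a specialist warehouse earns $0$ on that set and $1$ elsewhere. All unit costs are $1-1/(2g)$. Placing all stock at the hub gives profit $Q/(4g)$. A unit at a specialist earns at most $1-\ell/(g(2\ell-1))$ in expectation, which is below its cost.

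Suppose an optimal solution for a forecast with fewer than $g\ell$ scenarios stocks the hub. In each scenario where the hub has no leftover stock, mark one client that it serves. If no client is marked, reducing the hub's stock increases the forecast profit. Otherwise, some group has at most $\ell-1$ marked clients, so some specialist earns $1$ at every marked client. Moving a small amount of stock from the hub to this specialist increases the forecast profit. Both cases contradict optimality, so the hub is empty.
\end{proof}

With $\ell=1$, this shows that $n-1$ scenarios can be needed for exact optimality. For $1/n\le\epsilon\le1/8$, take $g=\lfloor1/(8\epsilon)\rfloor$ and $\ell=\lfloor\log_4(n/g)\rfloor$, and pad the network with warehouses of zero reward. Every $\epsilon$-sufficient forecast then has $\Omega(\epsilon^{-1}\log(2\epsilon n))$ scenarios.

\subsection{Sampled and selected scenarios}

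\begin{theorem}[True realizations do not suffice]\label{thm:sample}
Let $q\ge3$ be prime and let $\ell\ge2$. There are a network with $n=q^{\ell+2}$ warehouses, a bound $Q$ and a distribution $D$ with the following property. Every forecast supported on at most $\frac12(q/\ell)^\ell$ atoms of $D$, with any weights, has an optimal solution of regret greater than $Q/(2q^2)$.
\end{theorem}
\begin{proof}
Polynomials of degree at most $q-2$ form a space of functions on $\mathbb F_q^\ell$ of dimension $\binom{\ell+q-2}\ell\ge(q/\ell)^\ell$. Hence there is a set $X\subseteq\mathbb F_q^\ell$ of that size on which their values can be prescribed freely. Each such polynomial sums to zero on every line.

The warehouses are the triples $(y,\alpha,s)\in\mathbb F_q^\ell\times\mathbb F_q\times\mathbb F_q$. Costs are zero and $Q=q^{\ell+1}$. A warehouse earns $1$ at the clients it serves and $0$ elsewhere. The distribution $D$ picks $x\in X$ uniformly. Each $x$ has its own clients, and only these have demand in scenario $x$:
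\begin{itemize}
\item One client has demand $q$ and is served by all warehouses $(x,\alpha,s)$.
\item For each line through $x$, list its other points as $y_1,\dots,y_{q-1}$. The line has clients $(t,s)$ for $0\le t\le q-1$ and $s\in\mathbb F_q$. Warehouse $(y_t,\alpha,s)$ serves $(t-1,s)$ on its left and $(t,s+\alpha)$ on its right. The clients $(0,s)$ with $s\ne0$ and the client $(q-1,0)$ have demand zero. All others have demand one.
\end{itemize}
Total demand is $Q$ in each scenario.

Stocking $1/q$ at every warehouse meets all demand. Indeed, at $y_1$ let the warehouses with $s=0$ ship left and the rest ship right. At $y_{q-1}$, let those with $s+\alpha=0$ ship left and the rest ship right. At each other $y_t$, let every warehouse ship a fraction $1/q$ of its stock left and the rest right. Each interior client receives $(q-1)/q$ from one side and $1/q$ from the other, and the end clients receive their demands. The optimal profit is thus $Q$.

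Given a forecast supported on $X'\subseteq X$ with $|X'|\le|X|/2$, choose a polynomial $f$ equal to $0$ on $X'$ and to $1$ on $X\setminus X'$. Stock one unit at every $(y,f(y),s)$. View the stocked warehouses as edges between the clients they serve. On each line through $x$ they form $q$ disjoint paths, from $(0,s)$ to $(q-1,s-f(x))$.

If $f(x)=0$, each path has exactly one endpoint without demand, so all stock is sold. This solution is therefore optimal for the forecast. If $f(x)=1$, the path starting at $(0,1)$ has no demand at either end, so one unit is unsold. There are more than $q^{\ell-1}$ lines through $x$, and the regret exceeds $q^{\ell-1}/2=Q/(2q^2)$.
\end{proof}

Fix an integer $A\ge2$, choose a prime $q\in[\ell^A,2\ell^A]$, and let $\ell$ grow. At accuracy $\epsilon=(\log n)^{-2A}$, a sufficient forecast made of true realizations needs $n^{1-1/A-o(1)}$ scenarios. This covers SAA and every method that selects and reweights observed scenarios. On the same networks, Theorem~\ref{thm:main} needs only $(\log n)^{O(A)}$. The comparison concerns guarantees for all optimal solutions; Theorem~\ref{thm:sample} does not exclude a favorable tie-breaking rule.

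\paragraph{Conclusions}
We studied how large a demand forecast must be when it is judged only by the decision it induces. For cross-fulfillment networks, the worst-case number of scenarios at any small fixed accuracy is $(\log n)^{\Theta(1)}$. Point forecasts can fail on these networks, but forecasts of polylogarithmic size always succeed, even where sampled forecasts must be almost linear in $n$ to give the same guarantee. The optimal exponent, and a practical training method that attains it, remain open.

\end{document}
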